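# Gaussian Mixture Variational Inference Beats the Monte Carlo Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a mixture of $N$ Gaussians, fitted by gradient descent on the variational objective from a random start, integrates smooth functions with error $O(N^{-1+\delta})$, for every $\delta>0$ and in every fixed dimension. Independent samples from the target give only $N^{-1/2}$. The components have equal weights and a common small variance. The target is smooth and dissipative, and need not be log-concave. One evaluation of its score per component and step suffices. The rate holds for moments, for maximum mean and kernel Stein discrepancies with smooth translation-invariant kernels, and for the Kullback–Leibler divergence. A lower bound shows that no placement of the components improves the exponent $1$. The proof shows that, along the iteration, the integration error is quadratic in the score mismatch. It then bounds that mismatch by the growth of the joint entropy of the component means.

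**Keywords and phrases:** Variational Inference; Gaussian Mixture; Interacting Particles; Blob Method; Superconvergence.

## 1 Introduction

This paper concerns the accuracy that particle-based variational inference can reach with a given number of particles. The task is to summarize a density $\pi=e^{-V}$ on $\mathbb R^d$, accessible through $\nabla V$, by $N$ simple components. With $N$ independent samples, expectations are estimated with error of order $N^{-1/2}$. Methods such as Stein variational gradient descent (SVGD) [19] and Gaussian mixture variational inference [13, 16] let the particles repel each other, in the hope that a coordinated configuration does better than an independent one.

Experiments support this hope, and global minimizers of suitable objectives are known to beat the Monte Carlo rate [24]. The objectives are nonconvex, however, and guarantees for the configurations that descent actually produces are weaker. For SVGD, the finite-particle bound of [3] has order $N^{-1/2}$. For Gaussian mixtures, the analysis in [13] shows that the objective decreases and that its gradient tends to zero. We ask whether such an algorithm, started at random, provably improves on independent sampling.

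We answer this question for the method of [13]. Let $\gamma_\sigma$ be the density of $\mathcal N(0,\sigma^2\mathrm{Id})$. For $x=(x_1,\dots,x_N)\in(\mathbb R^d)^N$, set
$$
q_x(y)=\frac1N\sum_{i=1}^N\gamma_\sigma(y-x_i),\qquad F(x)=\mathrm{KL}(q_x\|\pi),\qquad u_x=\nabla\log q_x+\nabla V .
$$
Integration by parts gives
$$
N\nabla_{x_i}F(x)=\mathbb E\,u_x(x_i+\sigma Z),\qquad Z\sim\mathcal N(0,\mathrm{Id}). \tag{1}
$$
The algorithm moves each mean against this vector, or against a one-sample estimate of it.

There are two obstacles. First, the Lipschitz constant of the velocity diverges as $\sigma\to0$, so a Grönwall comparison with the mean-field limit requires exponentially many particles. Second, a sharp bound on the objective would not be enough. The best possible value of $F$ is about $1/N$, and Pinsker's inequality turns this into an integration error of $N^{-1/2}$.

We address both through the closed-form derivatives of $\log q_x$, which are posterior cumulants. They show that the trace of the velocity Jacobian contains the relative Fisher information $\int|u_x|^2q_x$. They also show that smooth averages of $q_x$ follow a stable linear recursion, up to an error quadratic in $u_x$.

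**Contributions.**

- We show that the integration error of the iterates is controlled by the relative Fisher information itself, where a general inequality would give its square root (Theorem 1).
- We prove global convergence in discrete time, with exact or single-sample gradients, and with a bias smaller than every power of $\sigma$ (Theorem 2). With $\sigma=N^{-\delta/(d+3)}$ and $N^{1+\delta}$ steps, the output $\hat q$ satisfies
$$
\mathbb E\sup_{\psi\in\mathcal B}\Big|\int\psi\,\hat q-\int\psi\,\pi\Big|+\mathbb E\,\mathrm{KL}(\hat q\|\pi)\le CN^{-1+\delta}
$$
for every class $\mathcal B$ of smooth functions with uniform polynomial bounds on each derivative (Corollary 1).
- We prove a lower bound of $N^{-1-o(1)}$ for both errors, valid for every equally weighted mixture of narrow components (Theorem 3).

**Organization.** Section 2 reviews earlier work. Section 3 defines the algorithm and computes the derivatives of the mixture and of the update. Section 4 relates integration error to Fisher information, and Section 5 gives the rates and the lower bound. The appendices contain the full proofs.

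## 2 Related Work

**Mixture variational inference and blob methods.** Lambert et al. [16] derive gradient flows for Gaussian mixtures. Huix et al. [13] study equal weights and a fixed variance. Besides a descent lemma, they bound the optimal value of the objective by $O(\log N/N)$ when the target is itself a Gaussian location mixture. That bound does not apply to the iterates.

The same dynamics is a blob method for the Fokker–Planck equation [4]. Convergence for linear diffusion is proved in [5, 8], with particle numbers dictated by Grönwall factors. Recent work treats implicit schemes under the scaling $N\sigma^d\to\infty$ [9] and gives quantitative limits for a related nonlocal transport equation [1]. These works aim to approximate the diffusion, whereas we ask whether the particles become more accurate than a sample.

**Rates beyond Monte Carlo.** Xu, Korba and Slepčev [24] show that global minimizers of the maximum mean discrepancy (MMD) and the kernel Stein discrepancy (KSD) can reach $N^{-1}$ up to logarithms. Kernel thinning and its Stein variants reach such rates by compressing a much larger sample [10, 17]. The rate is therefore attainable by other means. Our contribution is that variational inference attains it.

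Two earlier superconvergence results are close in spirit. At stationary points of the MMD, the integration error of a fixed function decays faster than the MMD [7]. In the large-data limit, Gaussian variational inference estimates the posterior mean more accurately than its total variation error suggests [15]. To our knowledge, a polynomial improvement over $N^{-1/2}$ has not been proved for the iterates of mixture variational inference.

**Entropy methods and weak error analysis.** The use of the joint entropy of the particles is due to Banerjee, Balasubramanian and Ghosal [3], for SVGD. Balasubramanian [2] applies it to velocities built from kernel density scores, where a self-interaction term like ours appears. The mean-field counterpart goes back to Lions and Mas-Gallic [18]. Our derivative estimate follows the induction that Jiang and Zhang [14] use to compare score and Hellinger distances, and the semigroup expansion follows Talay [23]. The new step is a recursion for smooth averages with a quadratic remainder (Lemmas 4 and 5). It gives the fast integration rate and also removes the bandwidth bias from the entropy argument, to all orders.

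## 3 Theoretical Setup

### 3.1 Target, test functions and algorithm

Write $\langle y\rangle=(1+|y|^2)^{1/2}$ and $\mu(\psi)=\int\psi\,d\mu$. For tensors, $|\cdot|$ is the Frobenius norm.

**Assumption 1.** The function $V$ is smooth, $\pi=e^{-V}$ is a probability density, and each derivative of $V$ of order at least two is bounded. There are $\lambda,b>0$ such that $y\cdot\nabla V(y)\ge\lambda|y|^2-b$.

This covers finite Gaussian mixtures with a common covariance and logistic regression posteriors with a Gaussian prior.

**Assumption 2.** The initial means $x_i^0$ are independent, with a common density $\rho_0$ that has finite differential entropy and finite moments of all orders.

**Definition 1.** A family $\mathcal B$ of smooth functions or vector fields is *tame* if, for every $r\ge0$, there are $C_r,s_r$ such that $|\nabla^r\psi(y)|\le C_r\langle y\rangle^{s_r}$ for all $\psi\in\mathcal B$ and all $y$. For a tame family of functions, set
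$$
d_{\mathcal B}(q,\pi)=\sup_{\psi\in\mathcal B}|q(\psi)-\pi(\psi)|.
$$

Let $\mathcal T\varphi=\operatorname{div}\varphi-\nabla V\cdot\varphi$ be the Stein operator and $\mathcal L=\mathcal T\nabla$ the Langevin generator. Both preserve tameness. Finite sets of polynomials are tame. So is the unit ball of the reproducing kernel Hilbert space of a smooth translation-invariant kernel. Thus $d_{\mathcal B}$ includes MMD and KSD with Gaussian or inverse multiquadric kernels.

The iteration is
$$
x_i^{k+1}=x_i^k-\eta g_i^k,\qquad g_i^k=\int u_{x^k}(x_i^k+\sigma z)\,\nu_i^k(dz), \tag{2}
$$
with one of two choices of $\nu_i^k$.

- *Exact scheme.* Take $\nu_i^k=\mathcal N(0,\mathrm{Id})$, and set $\chi\equiv1$. By (1), this is gradient descent on $F$.
- *Single-sample scheme.* Take $\nu_i^k=\chi(\zeta_i^k)\delta_{\zeta_i^k}$, where the $\zeta_i^k$ are fresh independent standard Gaussians and $\chi(z)=\mathbf 1\{|z|^2\le1/\sigma\}$. This is the path-derivative estimator [21], except that a particle stays in place after an extreme draw.

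In both cases $\nu_i^k$ has mass at most one and $\int|z|^2d\nu_i^k\le d/\sigma$. Throughout, the parameters satisfy
$$
\log(eN)\le1/\sigma,\qquad 0<\eta\le\sigma^4. \tag{3}
$$

**Random variables.** Given the current configuration $x$, let $J$ be uniform on $\{1,\dots,N\}$ and let $Z$ be an independent standard Gaussian. Put $X=x_J$ and $Y=X+\sigma Z$, so that $Y\sim q=q_x$. Let $\ell=\log(q/\pi)$, so that $u=u_x=\nabla\ell$.

We write $\mathbb E_x$ for expectation given $x$, $\mathbb E$ for the full expectation, and $\|U\|_p=(\mathbb E|U|^p)^{1/p}$. At step $k$, set
$$
q_k=q_{x^k},\qquad e_k(\psi)=q_k(\psi)-\pi(\psi),\qquad I_k=\mathbb E|u(Y)|^2 .
$$
We drop $k$ when a single step is considered. Integration by parts and $\pi(\mathcal T\varphi)=0$ give
$$
\mathbb E_x[u(Y)\cdot\varphi(Y)]=-e(\mathcal T\varphi). \tag{4}
$$
For a function $f$ that may depend on $x$, the definition of $\nu_i$ and Jensen's inequality give
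$$
\mathbb E_x\!\int\! f(J,z)\,\nu_J(dz)=\mathbb E_x[\chi(Z)f(J,Z)],\qquad
\mathbb E_x\Big|\!\int\! f(J,z)\,\nu_J(dz)\Big|^2\le\mathbb E_x|f(J,Z)|^2. \tag{5}
$$

**Constants.** Every estimate is asserted for $\sigma$ below a threshold. Thresholds and constants may depend on $d$, $V$, $\rho_0$, and the tame families and exponents named in the estimate. They never depend on $\sigma$, $N$, $\eta$ or the step number. A random variable $W$ has *bounded moments* if $\|W\|_p\le C_p$ for every $p$, in this sense.

For nonnegative quantities, we write
$$
A\preccurlyeq B\quad\text{if, for all }\theta>0\text{ and }m\ge1,\qquad A\le C_{\theta,m}\,(\sigma^{-\theta}B+\sigma^m).
$$
This relation is transitive. It is preserved by sums, squares, square roots, averages over steps, and multiplication by a factor bounded by a fixed power of $1/\sigma$.

If $W$ has bounded moments and $\|U\|_4$ is bounded by a fixed power of $1/\sigma$, then
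$$
\|WU\|_2\preccurlyeq\|U\|_2,\qquad \mathbb E|(1-\chi(Z))U|\preccurlyeq0. \tag{6}
$$
Both follow from Hölder's inequality, because the events $\{|W|>\sigma^{-\theta}\}$ and $\{|Z|^2>1/\sigma\}$ have probability $O(\sigma^m)$ for every $m$.

### 3.2 Derivatives of the mixture

Define
$$
z_j(y)=\frac{y-x_j}{\sigma},\qquad w_j(y)=\frac{\gamma_\sigma(y-x_j)}{Nq(y)},\qquad \bar z=\sum_jw_jz_j .
$$
Then $w_j(Y)$ is the conditional probability of $J=j$ given $(x,Y)$, and $z_J(Y)=Z$. Part (a) below is Tweedie's formula [11]. Its cases $r=1,2$ are the usual score and Hessian identities for mixtures; see, for example, [12, Proposition 1].

**Proposition 1.**

(a) For $r\ge1$, the $r$-th cumulant tensor of $-Z$ given $(x,Y)$ is $\sigma^r\nabla^r\log q(Y)+\mathbf 1_{r=2}\,\mathrm{Id}$. In particular, $\sigma\nabla\log q=-\bar z$, and $\sigma^r\nabla^r\log q(Y)$ has bounded moments.

(b) For every $i$, we have $\sum_jw_j|z_j|^2\le|z_i|^2+2\log N$.

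(c) The derivative of $\nabla\log q_x(y)$ with respect to $x_j$ is
$$
B_j(y)=\sigma^{-2}w_j\big[\mathrm{Id}-(z_j-\bar z)z_j^\top\big],
$$
and $\sum_jB_j=-\nabla^2\log q$.

*Proof.* Completing the square gives
$$
\log\mathbb E_x[e^{-h\cdot Z}\mid Y=y]=|h|^2/2+\log q(y+\sigma h)-\log q(y).
$$
Differentiating at $h=0$ identifies the cumulants. They are polynomials in conditional moments of $Z$, and those have bounded moments by Jensen's inequality. This proves (a).

For (b), the entropy of the weights satisfies
$$
\log N\ge-\sum_jw_j\log w_j=\tfrac12\sum_jw_j|z_j|^2+\log\sum_je^{-|z_j|^2/2}\ge\tfrac12\sum_jw_j|z_j|^2-\tfrac12|z_i|^2 .
$$

For (c), differentiate $\nabla_{x_j}\log q=w_jz_j/\sigma$ in $y$, using $\nabla w_j=-w_j(z_j-\bar z)/\sigma$. The formula for the sum follows from translation invariance. ∎

### 3.3 Stability of one step

**Proposition 2.** We have $|g_i|\le C\sigma^{-3/2}\langle x_i\rangle$. For fixed $\nu_1,\dots,\nu_N$, the Jacobian $M$ of $x\mapsto g$ has blocks
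$$
M_{ij}=\int\big[\delta_{ij}\nabla^2\ell+B_j\big](x_i+\sigma z)\,\nu_i(dz). \tag{7}
$$
The map $x\mapsto x-\eta g$ is a diffeomorphism of $(\mathbb R^d)^N$, and every complex eigenvalue of $\eta M$ has modulus at most $1/2$.

*Proof.* Proposition 1(a,b) and (3) give
$$
|u(x_i+\sigma z)|\le C\big(\langle x_i\rangle+|z|/\sigma+\sigma^{-3/2}\big). \tag{8}
$$
Integrating against $\nu_i$ bounds $g_i$. Formula (7) is the chain rule.

By Proposition 1(b,c) and Cauchy–Schwarz,
$$
\sum_j\|B_j(x_i+\sigma z)\|_{\rm op}\le\sigma^{-2}(1+|z|^2+2\log N).
$$
This also bounds $\|\nabla^2\log q(x_i+\sigma z)\|_{\rm op}$. Hence
$$
\eta\max_i\sum_j\|M_{ij}\|_{\rm op}\le C\eta\sigma^{-3}\le\tfrac12 .
$$
Thus $\eta g$ is $\frac12$-Lipschitz for the norm $\max_i|x_i|$, which proves the last two claims. ∎

## 4 Integration Error and Fisher Information

Applying Cauchy–Schwarz to (4) bounds integration errors by $\sqrt{I_k}$. The next theorem removes the square root along the iteration.

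**Theorem 1.** Suppose Assumptions 1 and 2 and condition (3) hold. For every tame family $\mathcal B$, every $\theta>0$ and every $m\ge1$, there are $C,c,\sigma_0>0$ such that, for both schemes, all $\sigma\le\sigma_0$ and all $k\ge0$,
$$
\mathbb E\,d_{\mathcal B}(q_k,\pi)\le Ce^{-c\eta k}+C\sigma^{-\theta}\Big(\eta\sum_{j<k}e^{-c\eta(k-j)}\sigma^2I_j+\frac1{N\sigma^2}\Big)+C\sigma^m .
$$

The proof is in Appendix A. One step changes $q(\psi)$ by a term of the form $-\eta\,\mathbb E_x[u(Y)\cdot\varphi(X)]$. Expanding $\varphi(X)$ around $Y$ produces posterior moments, which are polynomials in the derivatives of $\log q$. Replacing $\log q$ by $-V$ in these polynomials turns the term into a linear functional of $q-\pi$. The replacement costs a product of $u$ with derivatives of $\ell$, and this product is quadratically small.

**Remark 1.** The quadratic relation is exact in the simplest case. Let $\pi=\mathcal N(0,\mathrm{Id})$ and $\sigma<1$. Proposition 1 gives $\mathbb E_x[X\mid Y]=(1-\sigma^2)Y+\sigma^2u(Y)$. At a stationary point of $F$ we have $\mathbb E_x[u(Y)\cdot X]=0$, and therefore
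$$
\pi(|y|^2)-q(|y|^2)=\frac{\sigma^2}{1-\sigma^2}\int|u|^2q .
$$

## 5 Global Convergence and Optimal Rates

### 5.1 Convergence from a random start

**Theorem 2.** Suppose Assumptions 1 and 2 and condition (3) hold. Let $\mathcal B$ be tame and $K\ge1$.

(i) For both schemes,
$$
\frac1K\sum_{k<K}\Big(I_k+\mathbb E\,\mathrm{KL}(q_k\|\pi)+\mathbb E\,d_{\mathcal B}(q_k,\pi)\Big)\preccurlyeq\frac1{\eta K}+\frac1{N\sigma^{d+2}} .
$$

(ii) For the exact scheme, the same bound holds for $\mathbb E\,\mathrm{KL}(q_K\|\pi)+\mathbb E\,d_{\mathcal B}(q_K,\pi)$.

The proof is in Appendix B. One step raises the joint entropy of the means by at least $N\eta I_k$, up to a self-interaction term, an integration error and smaller terms. Theorem 1 lets us absorb the integration error. Since the entropy per particle is bounded above, the average of $I_k$ must be small.

**Corollary 1.** Suppose Assumptions 1 and 2 hold. Fix $\delta\in(0,1)$ and a tame family $\mathcal B$, and take
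$$
\sigma=N^{-\delta/(d+3)},\qquad\eta=\sigma^4,\qquad K\ge N^{1+\delta}.
$$
For the exact scheme, let $\hat q=q_K$. For the single-sample scheme, let $\hat q=q_\kappa$, where $\kappa$ is independent and uniform on $\{0,\dots,K-1\}$. Then, for all sufficiently large $N$,
$$
\mathbb E\,d_{\mathcal B}(\hat q,\pi)+\mathbb E\,\mathrm{KL}(\hat q\|\pi)\le CN^{-1+\delta}.
$$

*Proof.* Condition (3) holds for large $N$, and $\eta K\ge N$ because $d+3\ge4$. Apply Theorem 2 with $\theta=1$ and $m\ge(d+3)/\delta$. ∎

In both cases $\hat q$ is a single iterate with $N$ components. No averaging of measures over time is involved.

**Remark 2.** The output also yields an unweighted point set. For every $n$, there are finitely many points $a_1,\dots,a_R$ whose uniform measure has the standard Gaussian moments up to degree $n$ [22]. By Taylor's formula, the uniform measure on the points $x_i+\sigma a_r$ is within $C\sigma^{n+1}$ of $\hat q$ in expected $d_{\mathcal B}$. For $n\ge(d+3)/\delta$, these $RN$ points therefore have error $O(N^{-1+\delta})$, and $R$ depends only on $d$ and $\delta$.

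**Remark 3.** The gain concerns the size of the approximation. With $K=\lceil N^{1+\delta}\rceil$, the single-sample scheme evaluates $\nabla V$ about $N^{2+\delta}$ times, so we claim no improvement over Monte Carlo per evaluation. The exponent is independent of $d$, but the constant and the threshold on $N$ are not. With this $K$, the probability that the cutoff $\chi$ is ever active is at most $CNKe^{-1/(4\sigma)}$, which is smaller than any power of $1/N$.

### 5.2 A matching lower bound

**Theorem 3.** Under Assumption 1, there are a tame family $\mathcal B_*$ and a constant $C$ such that, for all sufficiently large $N$, all $0\le\sigma\le1/\log(eN)$ and all $x\in(\mathbb R^d)^N$,
$$
\min\big\{d_{\mathcal B_*}(q_x,\pi),\ \mathrm{KL}(q_x\|\pi)\big\}\ge N^{-1}e^{-C\sqrt{\log N}} .
$$
For $\sigma=0$, $q_x$ denotes the empirical measure.

The proof, in Appendix C, uses a region in the tail of $\pi$ whose mass is a fraction of the weight of one component.

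## 6 Conclusion

For smooth dissipative targets, gradient descent on an equally weighted Gaussian mixture reaches integration error $N^{-1+\delta}$, even with one sample per component and step. The exponent $1$ is optimal for narrow components. We have not determined whether fewer than $N^{1+\delta}$ steps suffice, whether the last iterate of the single-sample scheme has the same accuracy, or whether learned weights give higher orders.

## Appendix A. Proof of Theorem 1

We first record properties of the Langevin semigroup and bound the moments of the iterates. We then estimate the derivatives of $\ell$, derive a one-step recursion, and solve it.

### A.1 Semigroup and moment bounds

Let $P_t$ be the semigroup of the diffusion $d\xi_t=-\nabla V(\xi_t)\,dt+\sqrt2\,d\mathsf B_t$, where $\mathsf B$ is a Brownian motion. Its generator is $\mathcal L$. The following estimate is classical [23].

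**Lemma 1.** If $\mathcal B$ is tame, there is $c>0$ such that $\{e^{ct}(P_t\psi-\pi(\psi)):t\ge0,\ \psi\in\mathcal B\}$ is tame.

*Proof.* For $t\le1$, the derivatives of $\xi_t$ with respect to its starting point $y$ are bounded, because the noise is additive and the drift has bounded derivatives. Also $\mathbb E\langle\xi_t\rangle^s\le C\langle y\rangle^s$. This gives the claim on $[0,1]$.

Choose $s\ge2$ with $|\psi|\le C\langle y\rangle^s$ on $\mathcal B$. Assumption 1 gives $\mathcal L\langle y\rangle^s\le-\lambda\langle y\rangle^s+C$. The Foster–Lyapunov theorem [20], applied to this nondegenerate diffusion, yields
$$
|P_t\psi(y)-\pi(\psi)|\le Ce^{-ct}\langle y\rangle^s .
$$
For $t\ge1$, rescale the backward parabolic cylinder of radius $1/\langle y\rangle$ at $(t,y)$ to unit size. The rescaled drift and each of its derivatives are bounded uniformly in $y$. Interior parabolic estimates then give $|\nabla^rP_t\psi(y)|\le C_re^{-ct}\langle y\rangle^{s+r}$ for $r\ge1$. ∎

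**Lemma 2.** The variables $X$ and $Y$ have bounded moments, uniformly in the step number.

*Proof.* Fix $p\ge2$. Put $\omega(y)=\langle y\rangle^p$ and $\mathsf m_r=\mathbb E\langle X\rangle^r$. Proposition 2 gives $\eta|g_i|\le\langle x_i\rangle$ and $\eta|g_i|^2\le C\sigma\langle x_i\rangle^2$. All moments are therefore finite at each step, and Taylor's formula gives
$$
\omega(x_i-\eta g_i)\le\omega(x_i)-\eta g_i\cdot\nabla\omega(x_i)+C\eta\sigma\,\omega(x_i).
$$
Average using (5). By (8) and the independence of $X$ and $Z$, removing $\chi$ costs at most $C\eta\sigma\,\mathsf m_p$. The moment at the next step thus satisfies
$$
\mathsf m_p^+\le(1+C\eta\sigma)\,\mathsf m_p-\eta\,\mathbb E[u(Y)\cdot\nabla\omega(X)].
$$

Assumption 1 gives $\mathbb E[\nabla V(Y)\cdot\nabla\omega(X)]\ge p\lambda\,\mathsf m_p-C\mathsf m_{p-1}$. For the other part of $u$, integration by parts gives
$$
\mathbb E[\nabla\log q(Y)\cdot\nabla\omega(X)]=-\mathbb E\,\Delta\omega(Y)+\mathbb E\big[\nabla\log q(Y)\cdot(\nabla\omega(X)-\nabla\omega(Y))\big].
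$$
We have
$$
|\nabla\omega(X)-\nabla\omega(Y)|\le C\sigma\langle Y\rangle^{p-2}\langle Z\rangle^{p-1},\qquad
\sigma|\nabla\log q(Y)|\le\mathbb E_x[\langle Z\rangle\mid Y].
$$
By the conditional Hölder inequality, both terms on the right are at most $C\,\mathbb E[\langle Y\rangle^{p-2}\langle Z\rangle^p]\le C\mathsf m_{p-2}$ in absolute value.

Young's inequality now gives $\mathsf m_p^+\le(1-\lambda\eta)\mathsf m_p+C\eta$ for small $\sigma$. Iterating proves the claim for $X$, and hence for $Y$. ∎

### A.2 Derivatives of the log-density ratio

At a fixed step, set $a_r=\sigma^r\|\nabla^r\ell(Y)\|_2$, so that $a_1^2=\sigma^2I$. By Proposition 1(a) and Lemma 2, $\sigma^r\nabla^r\ell(Y)$ has bounded moments for $r\ge1$. In particular, $a_r\le C_r$ for $r\ge1$.

**Lemma 3.** We have $a_0^2\preccurlyeq\mathbb EF(x)$, and $a_r\preccurlyeq a_{r-1}$ for every $r\ge1$.

*Proof.* Fix $\theta$ and $m$. Let $H(t)=t-1+e^{-t}$. Then $\mathbb E_xH(\ell(Y))=F(x)$. Moreover $t^2\le3(1+t_+)H(t)$, since $H(t)\ge t^2/3$ for $t\le1$ and $H(t)\ge t/e$ for $t\ge1$.

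Because $q\le\sigma^{-d}$, we have $\ell\le d\log(1/\sigma)+|V|$. Hence $\ell^2\le C\sigma^{-\theta}H(\ell)$ wherever $\ell\le0$ or $|V|\le\sigma^{-\theta}$. On the remaining event, $0<\ell\le d\log(1/\sigma)+|V|$, so this event contributes $O(\sigma^m)$ to $a_0^2$ by Lemma 2. This proves the first claim.

For $r\ge1$, integration by parts against $q$ gives
$$
\mathbb E_x|\nabla^r\ell|^2=-\mathbb E_x\Big[\nabla^{r-1}\ell\cdot\big(\Delta\nabla^{r-1}\ell+(\nabla\log q\cdot\nabla)\nabla^{r-1}\ell\big)\Big].
$$
There is no boundary term, since $q$ has Gaussian decay and the other factors grow polynomially. Cauchy–Schwarz and (6), with $W=\sigma|\nabla\log q(Y)|$, yield
$$
a_r^2\le Ca_{r-1}\big(a_{r+1}+\sigma^{-\theta}a_r+\sigma^m\big).
$$
Put $b_r=a_r+\sigma^m$ and $t_r=b_r/b_{r-1}$. Since $b_r^2\le2a_r^2+2b_{r-1}b_r$, division by $b_{r-1}b_r$ gives
$$
t_r\le C(t_{r+1}+\sigma^{-\theta}). \tag{9}
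$$
Let $n=\lceil m/\theta\rceil$. The product $t_{r+1}\cdots t_{r+n}=b_{r+n}/b_r$ is at most $C\sigma^{-m}$, so one of its factors is at most $C\sigma^{-\theta}$. At most $n$ applications of (9) then give $t_r\le C\sigma^{-\theta}$.

Thus $a_r\le C\sigma^{-\theta}a_{r-1}+C\sigma^{m-\theta}$. Since $m$ is arbitrary, the second claim follows. ∎

### A.3 A recursion with quadratic remainder

An operator depending on $\sigma$ and $\eta$ *preserves tameness* if the images of any tame family, over all admissible $\sigma$ and $\eta$, together form a tame family.

**Lemma 4.** For every $n\ge1$, there is a linear differential operator $\mathcal A$, independent of $x$ and preserving tameness, such that for every tame family $\mathcal B$ of vector fields,
$$
\mathbb E\sup_{\varphi\in\mathcal B}\Big|\mathbb E_x[u(Y)\cdot\varphi(X)]+e\big(\mathcal T(\varphi+\sigma\mathcal A\varphi)\big)\Big|\preccurlyeq\sigma^2I+\sigma^n .
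$$

*Proof.* Below, $W$ denotes a nonnegative variable with bounded moments that does not depend on $\varphi\in\mathcal B$. It may change from line to line. Taylor's formula at $Y$ gives
$$
\Big|\varphi(X)-\varphi(Y)-\sum_{1\le|\alpha|\le n}\frac{\sigma^{|\alpha|}}{\alpha!}(-Z)^\alpha\partial^\alpha\varphi(Y)\Big|\le\sigma^{n+1}W .
$$
After multiplication by $|u(Y)|$, the remainder has expectation at most $C\sigma^na_1\le C\sigma^n$.

By Proposition 1(a) and the moment–cumulant relations, there are universal polynomials $Q_\alpha$ such that
$$
\mathbb E_x[(-Z)^\alpha\mid Y]=Q_\alpha(\sigma\nabla\log q,\dots,\sigma^n\nabla^n\log q)(Y).
$$
Define
$$
Q_\alpha^V=Q_\alpha(-\sigma\nabla V,\dots,-\sigma^n\nabla^nV),\qquad
\mathcal A\varphi=\sum_{1\le|\alpha|\le n}\frac{\sigma^{|\alpha|-1}}{\alpha!}Q^V_\alpha\,\partial^\alpha\varphi .
$$
The operator $\mathcal A$ preserves tameness by Assumption 1.

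Since $\log q=\ell-V$, the arguments of the two polynomials differ by the tensors $\sigma^r\nabla^r\ell$. All these arguments have bounded moments. The mean value theorem therefore gives
$$
\big|\mathbb E_x[(-Z)^\alpha\mid Y]-Q^V_\alpha(Y)\big|\le W\sum_{r=1}^n\sigma^r|\nabla^r\ell(Y)| .
$$
Each Taylor term with $|\alpha|\ge1$ carries at least one factor $\sigma$. Conditioning on $Y$ and using Cauchy–Schwarz, we obtain
$$
\mathbb E\sup_{\varphi\in\mathcal B}\Big|\mathbb E_x\big[u(Y)\cdot\big(\varphi(X)-(\varphi+\sigma\mathcal A\varphi)(Y)\big)\big]\Big|
\le a_1\sum_{r=1}^n\|W\sigma^r\nabla^r\ell(Y)\|_2+C\sigma^n .
$$
By (6) and Lemma 3, the right side is $\preccurlyeq a_1^2+\sigma^n$. Identity (4) completes the proof. ∎

**Lemma 5.** For every $n\ge1$, there are a deterministic linear operator $\mathcal R$ that preserves tameness and random linear functionals $\varepsilon_k$, all vanishing on constants, such that
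$$
e_{k+1}(\psi)=e_k(P_\eta\psi)+\eta\sigma\,e_k(\mathcal R\psi)+\eta\,\varepsilon_k(\psi). \tag{10}
$$
For every tame family $\mathcal B$,
$$
\mathbb E\sup_{\psi\in\mathcal B}|\varepsilon_k(\psi)|\preccurlyeq\sigma^2I_k+\frac1{N\sigma^2}+\sigma^n . \tag{11}
$$

*Proof.* Put $\psi_\sigma=\gamma_\sigma*\psi$ and $\varphi=\nabla\psi_\sigma$. These range over tame families, and $q_x(\psi)=N^{-1}\sum_i\psi_\sigma(x_i)$. We approximate $(e_{k+1}(\psi)-e_k(\psi))/\eta$ in three stages.

*Linearization.* Since $\eta|g_i|\le\langle x_i\rangle$, Taylor's formula gives, for some $s$,
$$
\Big|\frac{e_{k+1}(\psi)-e_k(\psi)}{\eta}+\frac1N\sum_ig_i\cdot\varphi(x_i)\Big|\le\frac{C\eta}N\sum_i|g_i|^2\langle x_i\rangle^s .
$$
By (5) and (6), the right side has expectation $\preccurlyeq\eta I_k\le\sigma^2I_k$.

*Gradient noise.* Given $x$, the vectors $v_i=g_i-\mathbb E_xg_i$ are independent and centered. For large $s$, the fields $\varphi$ form a bounded subset of the Hilbert space with norm $\|\langle\cdot\rangle^{-s}\varphi\|_{H^d(\mathbb R^d)}$. By Sobolev embedding, the functional $\varphi\mapsto v\cdot\varphi(y)$ has norm at most $C|v|\langle y\rangle^s$ on this space. Orthogonality in the dual space, followed by (5) and (6), gives
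$$
\mathbb E\sup_\varphi\Big|\frac1N\sum_iv_i\cdot\varphi(x_i)\Big|^2\le\frac C{N^2}\sum_i\mathbb E\big[|v_i|^2\langle x_i\rangle^{2s}\big]\preccurlyeq\frac{I_k}N .
$$
Also $\sqrt{I_k/N}\le\sigma^2I_k+1/(N\sigma^2)$.

*Mean drift.* By (5), the remaining term is $-\mathbb E_x[\chi(Z)u(Y)\cdot\varphi(X)]$. We remove $\chi$ by (6) and apply Lemma 4.

Together, the three stages give
$$
e_{k+1}(\psi)=e_k\big(\psi+\eta\mathcal L\psi_\sigma+\eta\sigma\,\mathcal T\mathcal A\nabla\psi_\sigma\big)+\eta\,\varepsilon_k(\psi),
$$
where this identity defines $\varepsilon_k$ and (11) holds. By Dynkin's formula,
$$
P_\eta\psi=\psi+\eta\mathcal L\psi+\int_0^\eta(\eta-t)P_t\mathcal L^2\psi\,dt .
$$
So (10) holds with
$$
\mathcal R\psi=\mathcal L\,\frac{\psi_\sigma-\psi}\sigma+\mathcal T\mathcal A\nabla\psi_\sigma-\frac1{\eta\sigma}\int_0^\eta(\eta-t)P_t\mathcal L^2\psi\,dt .
$$
The first term preserves tameness by the mean value theorem, the second by Lemma 4, and the third by Lemma 1 and $\eta\le\sigma$. ∎

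### A.4 Completion of the proof

We may assume $\theta\le1$. Fix an integer $n\ge m+1$, and set
$$
D_k(\mathcal B)=\mathbb E\,d_{\mathcal B}(q_k,\pi),\qquad
f_j=\sigma^{-\theta}\Big(\sigma^2I_j+\frac1{N\sigma^2}\Big)+\sigma^m,\qquad
(S_cf)_k=\eta\sum_{j<k}e^{-c\eta(k-j)}f_j .
$$
By Lemma 2, $D_k(\mathcal B)\le C$ for every tame family. Iterating (10) gives
$$
e_k(\psi)=e_0(P_{\eta k}\psi)+\eta\sum_{j<k}\Big[\sigma e_j(\mathcal RP_{\eta(k-1-j)}\psi)+\varepsilon_j(P_{\eta(k-1-j)}\psi)\Big].
$$
Every functional here vanishes on constants, so we may replace $P_t\psi$ by $P_t\psi-\pi(\psi)$. By Lemma 1, this is $e^{-c_0t}$ times a member of a tame family $\mathcal B'$. With $\mathcal B_1$ the tame family of images of $\mathcal B'$ under $\mathcal R$, we get
$$
D_k(\mathcal B)\le Ce^{-c_0\eta k}+C(S_{c_0}f)_k+C\sigma\big(S_{c_0}D(\mathcal B_1)\big)_k . \tag{12}
$$

Apply (12) in turn to $\mathcal B_1,\dots,\mathcal B_{n-1}$, with rates $c_1,\dots,c_{n-1}$, and let $c=\frac12\min_ic_i$. Summing geometric series shows that
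$$
S_{c_i}1\le1/c,\qquad (S_{c_i}e^{-c\eta\,\cdot})_k\le e^{-c\eta k}/c,\qquad S_{c_i}S_cf\le S_cf/c .
$$
Starting from $D_k(\mathcal B_n)\le C$ and substituting $n$ times, we obtain
$$
D_k(\mathcal B)\le Ce^{-c\eta k}+C(S_cf)_k+C\sigma^n .
$$
Since $S_c1\le1/c$, this proves Theorem 1. ∎

## Appendix B. Proof of Theorem 2

Let $h_k$ be the differential entropy of $x^k\in\mathbb R^{Nd}$, divided by $N$. Then $h_0$ is the entropy of $\rho_0$. Lemma 2 and the Gaussian maximum entropy bound give $h_k\le C$. Put $\beta=1/(N\sigma^{d+2})$.

**Lemma 6.** Each $h_k$ is finite, and there are numbers $r_k\ge0$ such that
$$
I_k\le\frac{h_{k+1}-h_k}\eta+\mathbb E|e_k(\mathcal LV)|+r_k,\qquad r_k\preccurlyeq\sigma^2I_k+\beta .
$$

*Proof.* The measures $\nu_i^k$ are independent of $x^k$, and conditioning on them cannot increase the entropy of $x^{k+1}$. Given these measures, the update is a diffeomorphism by Proposition 2. Hence
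$$
h_{k+1}\ge h_k+\frac1N\,\mathbb E\log|\det(\mathrm{Id}-\eta M)| .
$$
The eigenvalue bound in Proposition 2 shows by induction that $h_k$ is finite.

For complex $z$ with $|z|\le\frac12$, we have $\log|1-z|\ge-\operatorname{Re}z-|z|^2$. By Schur's inequality, the squared moduli of the eigenvalues of $M$ sum to at most $|M|^2$. Therefore
$$
\frac{h_{k+1}-h_k}\eta\ge-\frac1N\,\mathbb E\operatorname{tr}M-\frac\eta N\,\mathbb E|M|^2 . \tag{13}
$$

*Self-interaction.* The variable $W=\sqrt d+|Z-\bar z(Y)||Z|\ge1$ has bounded moments. Moreover,
$$
w_J(Y)\le\min\Big\{1,\frac1{N\sigma^dq(Y)}\Big\},\qquad
\mathbb E_x\frac{\mathbf 1\{|Y|\le R\}}{q(Y)}\le CR^d .
$$
Split according to whether $\max\{W,|Y|\}\le\sigma^{-\theta}$. On this event, $w_J(Y)W^2$ has expectation at most $C\sigma^{-(d+2)\theta}/(N\sigma^d)$. The complement contributes $O(\sigma^m)$ for every $m$. Since $\theta$ is arbitrary,
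$$
\mathbb E[w_J(Y)W^2]\preccurlyeq\frac1{N\sigma^d}. \tag{14}
$$

*Trace.* By (5) and (7),
$$
\frac1N\,\mathbb E\operatorname{tr}M=\mathbb E[\chi(Z)\Delta\ell(Y)]+\mathbb E[\chi(Z)\operatorname{tr}B_J(Y)] .
$$
Proposition 1(c) gives $|B_J(Y)|\le\sigma^{-2}w_J(Y)W$. By (14), the last term is $\preccurlyeq\beta$ in absolute value. In the first term we remove $\chi$ by (6). Integration by parts and (4) then give
$$
\mathbb E\,\Delta\ell(Y)=-\mathbb E[u(Y)\cdot(u-\nabla V)(Y)]=-I_k-\mathbb E\,e_k(\mathcal LV).
$$

*Second-order term.* Given $(x,Y)$, the index $J$ has law $w(Y)$. Hence
$$
\mathbb E\sum_j|B_j(Y)|^2\le\sigma^{-4}\,\mathbb E[w_J(Y)W^2].
$$
Using (5), (7), $\eta\le\sigma^4$, Lemma 3 and (14), we find
$$
\frac\eta N\,\mathbb E|M|^2\le2a_2^2+2\,\mathbb E[w_J(Y)W^2]\preccurlyeq\sigma^2I_k+\beta .
$$
Substituting the trace and second-order estimates into (13) proves the lemma. ∎

*Proof of Theorem 2(i).* Let $\bar I=K^{-1}\sum_{k<K}I_k$, which is finite. Averaging Theorem 1 over $k$ and exchanging the two sums gives, for every tame $\mathcal B$,
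$$
\frac1K\sum_{k<K}\mathbb E\,d_{\mathcal B}(q_k,\pi)\preccurlyeq\frac1{\eta K}+\sigma^2\bar I+\beta . \tag{15}
$$
Now average Lemma 6. The entropy increments telescope to at most $C/(\eta K)$, and (15) applies to the tame family $\{\mathcal LV\}$. For $0<\theta\le1$ and every $m$, we obtain
$$
\bar I\le C\sigma^{-\theta}\Big(\frac1{\eta K}+\beta\Big)+C\sigma^{2-\theta}\bar I+C\sigma^m .
$$
For small $\sigma$, the middle term is at most $\bar I/2$. This proves the bound on $\bar I$, and (15) gives the bound on $d_{\mathcal B}$.

Finally, if $\nabla^2V$ is bounded below and $y\cdot\nabla V(y)\ge c|y|^2$ outside a ball, then $\pi$ satisfies a logarithmic Sobolev inequality [6]. Assumption 1 implies both conditions, so $\mathbb E\,\mathrm{KL}(q_k\|\pi)\le CI_k$. ∎

*Proof of Theorem 2(ii).* For the exact scheme, $M=N\nabla^2F$ is symmetric. Proposition 2 thus gives $\eta\|M\|_{\rm op}\le\frac12$ everywhere, and Taylor's formula yields
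$$
F(x^{k+1})\le F(x^k)-\frac{3\eta}{4N}\sum_i|g_i^k|^2 .
$$
In particular, $F(x^j)$ is at most the average of $F(x^0),\dots,F(x^j)$. Part (i) and Lemma 3 give, uniformly for $K/2\le j\le K$,
$$
\sigma^2I_j\preccurlyeq\mathbb EF(x^j)\preccurlyeq\frac1{\eta K}+\beta .
$$
The case $j=K$ bounds the divergence.

Insert these bounds into Theorem 1 with $k=K$. For $j<K/2$, use $\sigma^2I_j\le C$. The weights $\eta e^{-c\eta(K-j)}$ of those indices sum to at most $Ce^{-c\eta K/4}\le C/(\eta K)$. This proves the bound on $d_{\mathcal B}(q_K,\pi)$. ∎

## Appendix C. Proof of Theorem 3

The function $y\mapsto\pi(B(y,4))$ is positive, continuous and tends to zero at infinity. For large $N$, choose $y_0$ with $\pi(B(y_0,4))=1/(8N)$, and write $U_r=B(y_0,r)$.

Assumption 1 gives $V(y)\ge\lambda|y|^2/4-C$, so $|y_0|\le C\sqrt{\log N}$. Since $|\nabla V(y)|\le C\langle y\rangle$, the oscillation of $V$ on $U_4$ is at most $C\sqrt{\log N}$. Consequently,
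$$
\epsilon:=\pi(U_{1/2})\ge N^{-1}e^{-C\sqrt{\log N}} .
$$

Let $\mathcal B_*$ consist of all translates of two fixed smooth bump functions, chosen so that their translates to $y_0$ satisfy
$$
\mathbf 1_{U_{1/2}}\le\psi_1\le\mathbf 1_{U_1},\qquad\mathbf 1_{U_3}\le\psi_2\le\mathbf 1_{U_4}.
$$
This family is tame and independent of $N$. For large $N$,
$$
\mathbb P(\sigma|Z|\ge1)\le Ce^{-(\log N)^2/4}\le\epsilon/4 .
$$

There are two cases.

- If some $x_i$ lies in $U_2$, then $q_x(\psi_2)\ge1/(2N)\ge4\pi(\psi_2)$.
- If no $x_i$ lies in $U_2$, then $q_x(\psi_1)\le\epsilon/4\le\pi(\psi_1)/4$.

In either case there is $\psi\in\mathcal B_*$ for which one of $q_x(\psi)$ and $\pi(\psi)$ is at least $\epsilon$ and at least four times the other. Hence $d_{\mathcal B_*}(q_x,\pi)\ge3\epsilon/4$.

For $\sigma=0$ the divergence is infinite. For $\sigma>0$, the Hellinger bound, $0\le\psi\le1$ and the triangle inequality in $L^2(\psi\,dy)$ give
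$$
\mathrm{KL}(q_x\|\pi)\ge\int(\sqrt{q_x}-\sqrt\pi)^2\ge\Big(\sqrt{q_x(\psi)}-\sqrt{\pi(\psi)}\Big)^2\ge\epsilon/4 .
$$
Enlarging $C$ completes the proof. ∎

## References

[1] A. Agazzi, G. Bruno, F. Pasqualotto, P. Rigollet. Quantitative diffusive limits for singular nonlocal transport. arXiv:2609.11837, 2026.

[2] K. Balasubramanian. Finite-particle convergence rates for conservative and non-conservative drifting models. arXiv:2605.22795, 2026.

[3] S. Banerjee, K. Balasubramanian, P. Ghosal. Improved finite-particle convergence rates for Stein variational gradient descent. *ICLR*, 2025.

[4] J. A. Carrillo, K. Craig, F. S. Patacchini. A blob method for diffusion. *Calc. Var. Partial Differential Equations*, 2019.

[5] J. A. Carrillo, A. Esposito, J. Skrzeczkowski, J. S.-H. Wu. Nonlocal particle approximation for linear and fast diffusion equations. arXiv:2408.02345, 2024.

[6] P. Cattiaux, A. Guillin, L. Wu. A note on Talagrand's transportation inequality and logarithmic Sobolev inequality. *Probab. Theory Related Fields*, 2010.

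[7] Z. Chen, T. Karvonen, H. Kanagawa, F.-X. Briol, C. J. Oates. Stationary MMD points. arXiv:2505.20754, 2025.

[8] K. Craig, M. Jacobs, O. Turanova. Nonlocal approximation of slow and fast diffusion. arXiv:2312.11438, 2023.

[9] Y. Deng, W. Gangbo, L. Wang. Convergence of implicit particle methods for Wasserstein gradient flows. arXiv:2611.32784, 2026.

[10] R. Dwivedi, L. Mackey. Kernel thinning. *J. Mach. Learn. Res.*, 2024.

[11] B. Efron. Tweedie's formula and selection bias. *J. Amer. Statist. Assoc.*, 2011.

[12] W. Gao, M. Li, L. Shi, H. Zhou. A quantitative approximation framework for flow distillation in diffusion models. arXiv:2606.03820, 2026.

[13] T. Huix, A. Korba, A. Durmus, E. Moulines. Theoretical guarantees for variational inference with fixed-variance mixture of Gaussians. *ICML*, 2024.

[14] W. Jiang, C.-H. Zhang. General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.*, 2009.

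[15] A. Katsevich, P. Rigollet. On the approximation accuracy of Gaussian variational inference. *Ann. Statist.*, 2024.

[16] M. Lambert, S. Chewi, F. Bach, S. Bonnabel, P. Rigollet. Variational inference via Wasserstein gradient flows. *NeurIPS*, 2022.

[17] L. Li, R. Dwivedi, L. Mackey. Debiased distribution compression. *ICML*, 2024.

[18] P.-L. Lions, S. Mas-Gallic. Une méthode particulaire déterministe pour des équations diffusives non linéaires. *C. R. Acad. Sci. Paris*, 2001.

[19] Q. Liu, D. Wang. Stein variational gradient descent: a general purpose Bayesian inference algorithm. *NeurIPS*, 2016.

[20] S. P. Meyn, R. L. Tweedie. Stability of Markovian processes III: Foster–Lyapunov criteria for continuous-time processes. *Adv. Appl. Probab.*, 1993.

[21] G. Roeder, Y. Wu, D. Duvenaud. Sticking the landing: simple, lower-variance gradient estimators for variational inference. *NeurIPS*, 2017.

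[22] P. D. Seymour, T. Zaslavsky. Averaging sets: a generalization of mean values and spherical designs. *Adv. Math.*, 1984.

[23] D. Talay. Second-order discretization schemes of stochastic differential systems for the computation of the invariant law. *Stochastics and Stochastics Reports*, 1990.

[24] L. Xu, A. Korba, D. Slepčev. Accurate quantization of measures via interacting particle-based optimization. *ICML*, 2022.
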